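# Sharp Misspecification Thresholds for Constant Regret in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits with dimension $d$, misspecification level $\zeta$ and minimal sub-optimality gap $\Delta$. Zhang, He, Fan and Gu (2023) obtained horizon-independent regret when $\zeta$ is smaller than $\Delta/\sqrt d$ by a logarithmic factor. We give an optimistic algorithm that constrains the $\ell_1$ norm of its prediction weights, and use it to extend this result to every $\zeta<\Delta/4$. The regret is $\tilde O(d^2/\Delta)$ when $\zeta\le\Delta/(5\sqrt d)$, with no knowledge of $\zeta$ or $\Delta$. It is $d^{O(\kappa^2)}\cdot\tilde O(1/\Delta)$ when $\zeta\le\kappa\Delta/\sqrt d$ and $1\le\kappa\le\sqrt d/14$. Our lower bounds show that two thresholds are sharp: (1) a horizon-independent bound polynomial in $d$ is achievable if and only if $\zeta=O(\Delta/\sqrt d)$; and (2) some horizon-independent bound is achievable if and only if $\zeta<\Delta/4$.

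## 1 Introduction

When rewards are linear only up to an error $\zeta$, the standard regret bounds over $K$ rounds contain a term of order $\zeta\sqrt dK$ (Lattimore et al., 2020; Foster et al., 2020). Zhang et al. (2023) showed that a sub-optimality gap $\Delta$ can remove this term. Their results are conveniently stated through the ratio
$$\kappa=\zeta\sqrt d/\Delta .$$
Their algorithm DS-OFUL knows $\Delta$ and has regret $\tilde O(d^2/\Delta)$ with probability $1-\delta$, provided that $\kappa\lesssim(\log(d/\Delta)+\sqrt{\log(1/\delta)})^{-1}$. Without knowledge of $\Delta$ they require $\kappa\lesssim\log^{-3/2}(d/\Delta)$. Their lower bound, which follows Du et al. (2020) and Lattimore et al. (2020), scales as $e^{\Theta(\kappa^2)}$. It is therefore superpolynomial in $d$ only when $\kappa\gg\sqrt{\log d}$.

These results do not locate the end of polynomial regret within the window $1/\log d\ll\kappa\lesssim\sqrt{\log d}$. They also leave open whether constant regret is possible at all once $\kappa\ge1$. We answer both questions, for arbitrary and adaptively chosen decision sets.

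- **A condition without logarithms.** Our algorithm has regret $\tilde O(d^2/\Delta)$ whenever $\kappa\le1/5$. It needs neither $\Delta$ nor $\zeta$, and the condition does not involve $\delta$, the noise level or the norm bounds.
- **Constant regret beyond $\Delta/\sqrt d$.** An integer parameter $m\le d$ reduces the amplification of $\zeta$ from $\sqrt d$ to $O(\sqrt{d/m})$. This gives polynomial regret for every constant $\kappa$, and shows that the $e^{\Omega(\kappa^2)}$ lower bound is tight up to a logarithm in the exponent. Larger values of $m$ cover every $\zeta<\Delta/4$.
- **Sharpness of both thresholds.** We prove a $d^{\Omega(\kappa)}/\Delta$ lower bound, which is superpolynomial however slowly $\kappa\to\infty$. We also prove an $\Omega(\sqrt K)$ lower bound at $\zeta=\Delta/4$.

We do not determine the degree of the polynomial, which lies between $\Omega(\kappa)$ and $O(\kappa^2)$. Theorem 6.4 compares our algorithm with the minimax regret without using this degree.

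**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_V^2=x^\top Vx$. Logarithms are natural. In gap-dependent bounds, $\tilde O$ treats the noise level as a constant and hides logarithmic factors, none of which depends on $K$. Soft thresholding is $S_s(y)=\operatorname{sign}(y)\max\{|y|-s,0\}$, which is 1-Lipschitz in $y$ and in $s\ge0$.

## 2 Related Work

**Linear contextual bandits.** In the well-specified model, OFUL has gap-dependent regret of order $d^2/\Delta$ up to logarithms in $K$ (Abbasi-Yadkori et al., 2011). Oh and Lee (2026) prove an $\Omega(d^2/\Delta)$ lower bound on expected regret. Keeping one data set per accuracy level goes back to Auer (2002) and Chu et al. (2011). We take the minimum of the upper confidence bounds over levels, as He et al. (2021) do.

**Misspecified linear bandits.** The closest work is Zhang et al. (2023), from which we take the model and the idea of storing only uncertain rounds. Zhang et al. (2024) extend that work to linear MDPs, again with logarithms in the condition on $\zeta$. Foster et al. (2020) and Takemura et al. (2021) give gap-free bounds for unknown $\zeta$. Liu et al. (2024) study a different model, in which the error of an arm scales with its gap.

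For a fixed arm set without noise, Lattimore et al. (2020) reach accuracy $2(1+\sqrt{2d})\zeta$. They also describe a feature-dependent trade-off between queries and accuracy, which can be bounded using the polytope approximations of Barvinok (2014). That approach chooses its queries from an arm set known in advance. Their contextual algorithm adds $\zeta$ times the $\ell_1$ norm of the ridge weights to the bonus. We instead optimize the weights, in the tradition of minimax linear estimation (Donoho, 1994). Maran and Szepesvári (2026) minimize a related Lebesgue constant in random-design regression.

**Geometric tools.** Tensor powers underlie the results of Alon (2009) and Barvinok (2014). Milo (2026) combines them with a geometrically weighted determinant to bound the rank of perturbed triangular matrices. Steps 2 and 3 in the proof of Lemma 4.4 are a version of that argument, adapted to soft constraints and to ratios arbitrarily close to one. Step 1 is the bucketing device of Russo and Van Roy (2013). Our lower bounds use the incoherent vectors of DeVore (2007) and a phased construction in the spirit of Foster et al. (2021).

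## 3 Preliminaries

Let $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|\le L\}$. The mean reward $r:\mathcal X\to[0,1]$ satisfies
$$r(x)=x^\top\theta^*+\eta(x),\qquad \|\theta^*\|\le B,\qquad|\eta(x)|\le\zeta,$$
where $L,B\ge1$ are known. In round $k$ the learner sees a nonempty compact set $\mathcal D_k\subseteq\mathcal X$, which may depend on the past. It plays $x_k\in\mathcal D_k$ and observes $r_k=r(x_k)+\varepsilon_k$. Let $\mathcal F_{k-1}$ contain everything up to and including the choice of $x_k$. We assume $\mathbb E[e^{\lambda\varepsilon_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$, with $R>0$ known.

Put $\Delta_k(x)=\max_{x'\in\mathcal D_k}r(x')-r(x)$ and $\mathrm{Regret}(K)=\sum_{k\le K}\Delta_k(x_k)$.

**Definition 3.1 (Gap).** An instance has gap at least $\Delta\in(0,1]$ if $\Delta_k(x)\in\{0\}\cup[\Delta,1]$ for all $k$ and all $x\in\mathcal D_k$.

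As in Zhang et al. (2023), several arms may be optimal. *Constant regret* means a bound independent of $K$ that holds with high probability.

## 4 Constant Regret with a Known Gap

### 4.1 Algorithm

Fix an integer $m\ge1$, called the *order*, and set
$$D=\binom{d+m-1}{m},\qquad \tau=(2D)^{1/(2m)}>1 .$$
For $m=1$ these are $D=d$ and $\tau=\sqrt{2d}$.

Given a set $\mathcal C$ of past rounds and an arm $x$, define the uncertainty $\sigma(x;\mathcal C)\ge0$ by
$$\sigma(x;\mathcal C)^2=\min_{a\in\mathbb R^{\mathcal C}:\ \|a\|_1\le\tau}\Big\{\|a\|^2+B^2\Big\|x-\sum_{i\in\mathcal C}a_ix_i\Big\|^2\Big\}.\tag{1}$$
The minimizer $a$ is unique, and we predict $\hat r(x;\mathcal C)=\sum_{i\in\mathcal C}a_ir_i$.

Without the constraint, $\hat r$ would be the ridge prediction with regularizer $B^{-2}$, and $\sigma$ would be the usual elliptical width. The constraint ensures that the errors $\eta(x_i)$ move the prediction by at most $\tau\zeta$, whatever the size of $\mathcal C$.

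For $\delta\in(0,1)$ and each integer $l\ge1$, define the increasing functions
$$\iota(l)=\log(2^{l+1}\tau LB),\qquad N(l)=48\,mD\,4^l\,\iota(l),$$
$$\beta(l)=1+3R\sqrt{2(d+1)\log(5LBN(l))+2\log(2^{l+2}/\delta)} .$$

> **Algorithm 1 ($\ell_1$-constrained UCB).** Input: order $m$, level $l$, confidence $\delta$.
>
> Set $\mathcal C_0=\emptyset$. For $k=1,2,\dots$:
> 1. Play $x_k\in\arg\max_{x\in\mathcal D_k}\{\hat r(x;\mathcal C_{k-1})+\beta(l)\sigma(x;\mathcal C_{k-1})\}$ and observe $r_k$.
> 2. If $\sigma(x_k;\mathcal C_{k-1})\ge2^{-l}$, set $\mathcal C_k=\mathcal C_{k-1}\cup\{k\}$. Otherwise set $\mathcal C_k=\mathcal C_{k-1}$.

Evaluating an arm takes one convex quadratic program. The order enters only through $\tau$ and $\beta$, so the algorithm never forms a tensor.

### 4.2 Regret Bound

Our condition on the misspecification is that, for some $\gamma\in(0,1]$,
$$2(1+\tau)\zeta\le(1-\gamma)\Delta.\tag{2}$$
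Let $l_\Delta$ be the smallest integer $l\ge1$ with $2\beta(l)2^{-l}\le\gamma\Delta$.

**Theorem 4.1 (Upper bound).** Suppose that the gap is at least $\Delta$ and that (2) holds. With probability at least $1-\delta$, Algorithm 1 at level $l_\Delta$ satisfies, for all $K$,
$$\mathrm{Regret}(K)\le\frac{1536\,mD\,\iota(l_\Delta)\,\beta(l_\Delta)^2}{\gamma^2\Delta}.$$

**Remark 4.2.** Let $\Lambda=\log\big(2mdLB(1+R)\log(e/\delta)/(\gamma\Delta)\big)$. Since $D\le d^m$ and $\tau\le\sqrt{2d}$,
$$\beta(l)^2=O\big(1+R^2[\,dl+md\log(2dLB)+\log(1/\delta)\,]\big).$$
Hence $l_\Delta$ and $\iota(l_\Delta)$ are $O(\Lambda)$, and the bound is
$$O\Big(\frac{mD\Lambda\,\big(1+R^2[\,md\Lambda+\log(1/\delta)\,]\big)}{\gamma^2\Delta}\Big).\tag{3}$$

### 4.3 Key Proof Techniques

The analysis rests on three lemmas. Appendix A derives the theorem from them, and Appendix B proves them.

**A dual witness.** Although (1) has $|\mathcal C|$ variables, its normalized solution is described by $d+1$ numbers.

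**Lemma 4.3.** Let $\|x\|\le L$ and $\sigma=\sigma(x;\mathcal C)>0$, and let $a$ be the minimizer in (1). There exist $u\in\mathbb R^d$ with $\|u\|\le B$ and $s\in[0,LB]$ such that
$$a_i=\sigma S_s(x_i^\top u)\quad(i\in\mathcal C),\qquad\sum_{i\in\mathcal C}S_s(x_i^\top u)^2\le1,\qquad x^\top u=\sigma+\tau s .$$

**Few rounds are uncertain.** The witness $u$ exceeds $\tau s$ on the new arm, while on the stored arms it is bounded by $s$ up to a square-summable excess. Raising to the power $2m$ turns the ratio $\tau$ into $2D$, which is twice the dimension of the space of forms of degree $m$. This forces a determinant to grow.

**Lemma 4.4.** Let $l\ge1$ and let $\mathcal G$ be a set of rounds. Suppose that each $k\in\mathcal G$ satisfies $\sigma(x_k;\mathcal C_{k-1})\ge2^{-l}$ for some set $\mathcal C_{k-1}$ with $\mathcal G\cap[k-1]\subseteq\mathcal C_{k-1}\subseteq[k-1]$. Then $|\mathcal G|\le N(l)$.

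**The bias does not grow with the data.** Call $\emptyset=\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ an *$l$-selection* if round $k$ can add only the index $k$, the decision is $\mathcal F_{k-1}$-measurable, and $k$ is added only when $\sigma(x_k;\mathcal C_{k-1})\ge2^{-l}$.

**Lemma 4.5.** For an $l$-selection, with probability at least $1-2^{-l}\delta$, all $k$ and all $x\in\mathcal X$ satisfy
$$|\hat r(x;\mathcal C_{k-1})-r(x)|\le\beta(l)\,\sigma(x;\mathcal C_{k-1})+(1+\tau)\zeta .$$

In the analysis of DS-OFUL, the bias on a skipped round is $\zeta\sqrt{|\mathcal C|}$ times the selection threshold. The logarithm in $|\mathcal C|$ therefore enters the condition on $\zeta$. Here that logarithm affects only the regret.

## 5 Constant Regret with an Unknown Gap

### 5.1 Algorithm

To dispense with $\Delta$, we run many levels at once. Level $l\ge1$ is *active* in round $k$ if $4^{l-1}\le k$.

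> **Algorithm 2 (Multi-level $\ell_1$-constrained UCB).** Input: order $m$, confidence $\delta$.
>
> Set $\mathcal C_0^l=\emptyset$ for all $l$. For $k=1,2,\dots$:
> 1. Define $U_k(x)=\min_{l\text{ active}}\{\hat r(x;\mathcal C^l_{k-1})+\beta(l)\sigma(x;\mathcal C^l_{k-1})\}$.
> 2. Play $x_k\in\arg\max_{x\in\mathcal D_k}U_k(x)$ and observe $r_k$.
> 3. Set $\mathcal C_k^l=\mathcal C_{k-1}^l\cup\{k\}$ for every active $l$ with $\sigma(x_k;\mathcal C_{k-1}^l)\ge2^{-l}$. Leave the other sets unchanged.

### 5.2 Regret Bound

The following is our main result.

**Theorem 5.1 (Upper bound).** For any $m\ge1$, with probability at least $1-\delta$, Algorithm 2 satisfies both statements below for all $K$.

(i) If the gap is at least $\Delta$ and (2) holds, then
$$\mathrm{Regret}(K)\le\frac{1568\,mD\,\iota(l_\Delta)\,\beta(l_\Delta)^2}{\gamma^2\Delta},$$
which is of order (3).

(ii) Let $l_K$ be the smallest positive integer with $4^{l_K}\ge K$. With no assumption on the gap or on $\zeta$,
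$$\mathrm{Regret}(K)\le2(1+\tau)\zeta K+56\,\beta(l_K)\sqrt{mD\,\iota(l_K)K}.$$

**Corollary 5.2.** Suppose that the gap is at least $\Delta$. In each case below, the bound holds for Algorithm 2 and all $K$ with probability at least $1-\delta$.

(a) If $\zeta\le\Delta/(5\sqrt d)$, then $m=1$ gives regret $\tilde O(d^2/\Delta)$.

(b) If $\zeta\le\kappa_0\Delta/\sqrt d$ with $1\le\kappa_0\le\sqrt d/14$, then $m=\lceil180\kappa_0^2\rceil$ gives regret $(d/\kappa_0^2)^{O(\kappa_0^2)}\cdot\tilde O(1/\Delta)$.

(c) If $\zeta<\Delta/4$, then every sufficiently large $m$, depending only on $d$ and $\zeta/\Delta$, gives constant regret.

**Remark 5.3.** For constant $R$, the bound in (a) is $O\big((d^2\Lambda^2+d\Lambda\log(1/\delta))/\Delta\big)$. The wider range of $\zeta$ thus keeps the $\tilde O(d^2/\Delta)$ rate of Zhang et al. (2023), and the coefficient of $\log(1/\delta)$ drops from $\tilde O(d^2/\Delta)$ to $\tilde O(d/\Delta)$. The order $m$ remains an input. It sets the largest ratio $\zeta/\Delta$ that the guarantee covers.

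**Remark 5.4.** For $m\le d$, the linear term in (ii) is $O(\zeta K\sqrt{d/m})$. The usual term $\zeta\sqrt dK$ can therefore be reduced by any constant factor, at a cost polynomial in $d$ in the $\sqrt K$ term.

### 5.3 Key Proof Techniques

**Errors do not accumulate across levels.** In an elimination scheme, each level may lose a further multiple of $\zeta$. Here no arm is eliminated, and all levels have the same bias $(1+\tau)\zeta$, so their minimum has that bias too. Define the *excess regret*
$$z_k=\Delta_k(x_k)-2(1+\tau)\zeta,$$
and let $\mathcal C^l=\bigcup_k\mathcal C_k^l$.

**Lemma 5.5.** With probability at least $1-\delta$, for every $l\ge1$, the number of rounds of Algorithm 2 with $z_k\ge2\beta(l)2^{-l}$ is at most
$$|\mathcal C^l|+4^{l-1}\le49\,mD\,\iota(l)\,4^l.$$

Both parts of Theorem 5.1 follow by integrating this bound (Appendix C).

## 6 Lower Bounds

In this section $L=B=R=1$. Let $\mathfrak R(d,\Delta,\zeta)\in[0,\infty]$ be the *minimax constant regret*. It is the infimum of all $C$ for which some algorithm satisfies $\mathbb P(\mathrm{Regret}(K)\le C)\ge0.9$ for every $K$ and every $d$-dimensional instance with gap at least $\Delta$ and misspecification at most $\zeta$. The algorithm may be randomized and may know $\Delta$ and $\zeta$. The proofs of the theorems are in Appendix D.

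**Theorem 6.1.** Let $d\ge16$ and $2\le\kappa=\zeta\sqrt d/\Delta\le\sqrt d$. Then, even for a fixed decision set,
$$\mathfrak R(d,\Delta,\zeta)\ge\frac{(d/4)^{\kappa/4}}{16\Delta}.$$

**Theorem 6.2.** Let $d\ge3$ and $K\ge\max\{2^{14},\Delta^{-2}\}$. For every algorithm there is an instance with gap $\Delta$ and misspecification $\Delta/4$ on which
$$\mathbb P\big(\mathrm{Regret}(K)\ge\sqrt K/8\big)\ge1/8 .$$

**Corollary 6.3 (Sharp thresholds).** Fix $\Delta\in(0,1]$.

1. For any sequence $(\zeta_d)$, we have $\mathfrak R(d,\Delta,\zeta_d)\le d^{O(1)}$ as $d\to\infty$ if and only if $\zeta_d=O(\Delta/\sqrt d)$.
2. For $d\ge3$, we have $\mathfrak R(d,\Delta,\zeta)<\infty$ if and only if $\zeta<\Delta/4$.

*Proof.* Sufficiency is Corollary 5.2(b) and (c). Necessity follows from Theorems 6.1 and 6.2, because $\mathfrak R$ is nondecreasing in $\zeta$. ∎

The exponents in Corollary 5.2(b) and Theorem 6.1 differ. The proof of Theorem 6.1 applies to any family of unit vectors whose pairwise inner products are at most $\kappa/\sqrt d$ in absolute value. An upper bound with exponent $o(\kappa^2)$ would therefore improve the bound of Alon (2009) on the size of such families, which to our knowledge is open. We can nevertheless compare Algorithm 2 with $\mathfrak R$ directly.

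**Theorem 6.4.** Under the assumptions of Theorem 5.1(i), let $\Delta'=2^{-l_\Delta}/3$. With probability at least $1-\delta$, Algorithm 2 satisfies, for all $K$,
$$\Delta\cdot\mathrm{Regret}(K)\le\frac{144\,\tau^2\beta(l_\Delta)^2}{\gamma^2}\cdot\Delta'\,\mathfrak R\big(d+1,\Delta',2\Delta'/\tau\big).$$

**Remark 6.5.** Take $m\le d$ and $\zeta/\Delta=1/(8\tau)$. Then $\gamma=1/2$ is admissible and the prefactor is $\tilde O(d^2)$. So the gap-normalized regret of Algorithm 2 is within $\tilde O(d^2)$ of the gap-normalized minimax regret of a related problem. That problem has one more dimension, a polynomially smaller gap, and a ratio of misspecification to gap that is 16 times larger.

## 7 Conclusion and Future Work

Constraining the $\ell_1$ norm of the prediction weights gives constant regret on the whole range $\zeta<\Delta/4$ where it is possible. The bound is polynomial in $d$ on the whole range $\zeta=O(\Delta/\sqrt d)$ where that is possible.

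The degree of the polynomial as a function of $\kappa$ remains open. Theorem 6.2 uses changing decision sets and tied optimal arms, so the threshold may exceed $\Delta/4$ when optimal arms are unique. Our results are theoretical, and we have not evaluated the algorithms experimentally.

## Appendix A. Detailed Proof of Theorem 4.1

We first convert counts of bad rounds into regret.

**Lemma A.1.** Suppose that the gap is at least $\Delta$ and that (2) holds, and write $\beta=\beta(l_\Delta)$. If for every $l\in[l_\Delta]$ at most $c\,4^l$ rounds have $z_k\ge2\beta2^{-l}$, then $\mathrm{Regret}(K)\le32c\beta^2/(\gamma^2\Delta)$ for all $K$.

*Proof.* For $y\in[\Delta,1]$, let $n(y)$ count the rounds $k\le K$ with $\Delta_k(x_k)\ge y$. By (2), these rounds have $z_k\ge y-(1-\gamma)\Delta\ge\gamma y$.

Let $l$ be the smallest positive integer with $2\beta2^{-l}\le\gamma y$, so that $l\le l_\Delta$. We have $2^l\le4\beta/(\gamma y)$, by minimality if $l>1$ and because $\beta\ge1\ge\gamma y$ if $l=1$. Hence $n(y)\le16c\beta^2/(\gamma y)^2$. Every nonzero instantaneous regret lies in $[\Delta,1]$, so
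$$\mathrm{Regret}(K)=\Delta\,n(\Delta)+\int_\Delta^1n(y)\,dy\le\frac{32c\beta^2}{\gamma^2\Delta}.\qquad∎$$

*Proof of Theorem 4.1.* Work on the event of Lemma 4.5. Write $\beta=\beta(l_\Delta)$, omit the argument $\mathcal C_{k-1}$, and let $x_k^*$ be an optimal arm. By Lemma 4.5 and the choice of $x_k$,
$$r(x_k^*)-(1+\tau)\zeta\le\hat r(x_k^*)+\beta\sigma(x_k^*)\le\hat r(x_k)+\beta\sigma(x_k)\le r(x_k)+(1+\tau)\zeta+2\beta\sigma(x_k).$$
Thus $z_k\le2\beta\sigma(x_k)$.

Fix $l\le l_\Delta$ and let $\mathcal G=\{k:z_k\ge2\beta2^{-l}\}$. Every $k\in\mathcal G$ has $\sigma(x_k)\ge2^{-l}\ge2^{-l_\Delta}$ and is therefore stored. Lemma 4.4 applies and gives $|\mathcal G|\le N(l)$. Now use Lemma A.1 with $c=48mD\,\iota(l_\Delta)$. ∎

## Appendix B. Proofs of the Technical Lemmas

### B.1 Proof of Lemma 4.3

Put $v=B^2(x-\sum_ia_ix_i)$, so that $\sigma^2=\|a\|^2+B^{-2}\|v\|^2$. The derivative of the objective in (1) with respect to $a_i$ is $2(a_i-x_i^\top v)$. The program is convex and strictly feasible. The KKT conditions therefore give $t\ge0$ with
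$$x_i^\top v-a_i\in t\,\partial|a_i|\quad(i\in\mathcal C),\qquad t\|a\|_1=t\tau .$$
If $\mathcal C$ is empty, take $t=0$.

The first condition says that $a_i=S_t(x_i^\top v)$, and it implies $a_ix_i^\top v=a_i^2+t|a_i|$. Since $x=\sum_ia_ix_i+B^{-2}v$,
$$x^\top v=\|a\|^2+t\|a\|_1+B^{-2}\|v\|^2=\sigma^2+\tau t .$$
Set $u=v/\sigma$ and $s=t/\sigma$. Then $a_i=\sigma S_s(x_i^\top u)$, $x^\top u=\sigma+\tau s$, and
$$\sum_iS_s(x_i^\top u)^2+B^{-2}\|u\|^2=1 .$$
In particular $\|u\|\le B$, and $s\le\tau s\le x^\top u\le LB$. ∎

### B.2 Proof of Lemma 4.4

We may assume that $\mathcal G$ is finite, since the hypothesis passes to subsets. Write $\epsilon=2^{-l}$. For each $k\in\mathcal G$, Lemma 4.3 provides $u_k$ and $s_k\ge0$ with
$$\|u_k\|\le B,\qquad x_k^\top u_k\ge\epsilon+\tau s_k,\qquad\sum_{i\in\mathcal G,\ i<k}S_{s_k}(x_i^\top u_k)^2\le1.\tag{4}$$

**Step 1: bucketing.** Take $M=4/\epsilon^2$ empty buckets and process $\mathcal G$ in increasing order. When $k$ arrives, some bucket contributes at most $1/M$ to the sum in (4). Place $k$ in that bucket. It suffices to show that every bucket ends with at most $12mD\,\iota(l)$ elements.

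Fix a bucket and relabel its arms and witnesses in order as $(y_j,u_j,s_j)$, $j\in[n]$. For $i<j$ let $w_{ij}=|S_{s_j}(y_i^\top u_j)|$. Then
$$y_j^\top u_j\ge\epsilon+\tau s_j,\qquad|y_i^\top u_j|\le s_j+w_{ij},\qquad\sum_{i<j}w_{ij}^2\le\epsilon^2/4.\tag{5}$$

**Step 2: lifting.** Define $\phi:\mathbb R^d\to\mathbb R^D$ by $\phi(x)=(\sqrt{m!/\nu!}\,x^\nu)_{|\nu|=m}$, where $\nu$ ranges over multi-indices. The multinomial theorem gives $\phi(x)^\top\phi(u)=(x^\top u)^m$. Let $\alpha=1/(2D)=\tau^{-2m}$ and $h=\epsilon/(2\tau)$, and put
$$V_0=(h/B)^{2m}I,\qquad V_j=(1-\alpha)V_{j-1}+\alpha\,\phi(y_j)\phi(y_j)^\top .$$

Fix $j$. We can write $V_{j-1}=p_0V_0+\sum_{1\le i<j}p_i\phi(y_i)\phi(y_i)^\top$, where $p$ is a probability vector with $p_i\le\alpha$ for $i\ge1$. Setting $w_{0j}=0$, we obtain
$$\|\phi(u_j)\|_{V_{j-1}}^2\le p_0h^{2m}+\sum_{i=1}^{j-1}p_i(s_j+w_{ij})^{2m}\le\sum_{i=0}^{j-1}p_i(s_j+h+w_{ij})^{2m}.$$
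Apply Minkowski's inequality in $L^{2m}(p)$, then the inequality $\|\cdot\|_{2m}\le\|\cdot\|_2$ for sequences, and then (5):
$$\|\phi(u_j)\|_{V_{j-1}}^{1/m}\le s_j+h+\alpha^{1/(2m)}\Big(\sum_{i<j}w_{ij}^2\Big)^{1/2}\le s_j+\frac\epsilon\tau\le\frac{y_j^\top u_j}{\tau}.$$
By Cauchy–Schwarz, $(y_j^\top u_j)^{2m}\le\|\phi(y_j)\|^2_{V_{j-1}^{-1}}\|\phi(u_j)\|_{V_{j-1}}^2$. Since $y_j^\top u_j>0$, it follows that
$$\|\phi(y_j)\|_{V_{j-1}^{-1}}^2\ge\tau^{2m}=1/\alpha .$$

**Step 3: determinant growth.** The matrix determinant lemma gives
$$\frac{\det V_j}{\det V_{j-1}}=(1-\alpha)^{D-1}\Big(1-\alpha+\alpha\|\phi(y_j)\|^2_{V_{j-1}^{-1}}\Big)\ge(1-\alpha)^{D-1}(2-\alpha)\ge2(1-\alpha)^{D-1/2}.$$
Because $\log(1-\alpha)\ge-\alpha/(1-\alpha)=-1/(2D-1)$, this ratio is at least $2e^{-1/2}>e^{1/6}$.

On the other hand, $V_n$ is a convex combination of matrices bounded by $L^{2m}I$, since $h/B\le L$ and $\|\phi(y_j)\|^2\le L^{2m}$. Therefore
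$$\frac n6\le\log\frac{\det V_n}{\det V_0}\le2mD\log\frac{LB}h=2mD\,\iota(l).$$
Summing over the $4^{l+1}$ buckets gives $|\mathcal G|\le N(l)$. ∎

### B.3 Proof of Lemma 4.5

Write $N=N(l)$ and $\xi=(d+1)\log(5LBN)+\log(2^{l+2}/\delta)$, so that $\beta(l)=1+3R\sqrt{2\xi}$. By Lemma 4.4, at most $N$ rounds are ever selected.

**A maximal inequality.** Let each $g_i$ be bounded and $\mathcal F_{i-1}$-measurable, and let $b>0$. For every $\lambda$, the process $\exp\big(\lambda\sum_{i\le n}g_i\varepsilon_i-\frac{\lambda^2R^2}2\sum_{i\le n}g_i^2\big)$ is a nonnegative supermartingale. Ville's inequality with $\lambda=\pm\sqrt{2\xi}/(bR)$ yields
$$\mathbb P\Big(\exists n:\ \sum_{i\le n}g_i^2\le b^2\ \text{ and }\ \Big|\sum_{i\le n}g_i\varepsilon_i\Big|>bR\sqrt{2\xi}\Big)\le2e^{-\xi}.\tag{6}$$

**The good event.** Take a $1/(2LN)$-net of the ball of radius $B$ and a $1/(2N)$-net of $[0,LB]$. Their product can be chosen to have at most $(5LBN)^{d+1}$ points. We apply (6) in two ways:

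- with $b=2$ and $g_i=\mathbf 1\{i\in\mathcal C_i\}\,S_{s'}(x_i^\top u')$, for each net point $(u',s')$;
- with $b=1$ and $g_i=\mathbf 1\{i\text{ is the }j\text{-th selected round}\}$, for each positive integer $j\le N$.

The total failure probability is at most $4(5LBN)^{d+1}e^{-\xi}=2^{-l}\delta$. Assume that no failure occurs. In particular, $|\varepsilon_i|\le R\sqrt{2\xi}$ for every selected $i$.

**The error.** Fix $k$ and $x$. Let $\sigma=\sigma(x;\mathcal C_{k-1})$, with minimizer $a$. With all sums over $\mathcal C_{k-1}$,
$$\hat r(x;\mathcal C_{k-1})-r(x)=\sum_ia_i\varepsilon_i+\Big(\sum_ia_i\eta(x_i)-\eta(x)\Big)-\Big(x-\sum_ia_ix_i\Big)^\top\theta^* .$$
By (1), the second term is at most $(1+\tau)\zeta$ in absolute value and the third is at most $\sigma$.

If $\sigma=0$, the first term vanishes. Otherwise take $(u,s)$ from Lemma 4.3 and a net point $(u',s')$ approximating it. Put $g_i=S_s(x_i^\top u)$ and $g_i'=S_{s'}(x_i^\top u')$. Then $|g_i-g_i'|\le1/N$, so $\|g'\|\le1+N^{-1/2}\le2$. Since $a=\sigma g$,
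$$\Big|\sum_ia_i\varepsilon_i\Big|\le\sigma\Big(\Big|\sum_ig_i'\varepsilon_i\Big|+\frac1N\sum_i|\varepsilon_i|\Big)\le3R\sqrt{2\xi}\,\sigma .$$
Adding the three bounds proves the lemma. ∎

## Appendix C. Detailed Proof of Theorem 5.1

*Proof of Lemma 5.5.* Each sequence $(\mathcal C_k^l)_k$ is an $l$-selection. By a union bound, Lemma 4.5 holds at all levels with probability at least $1-\delta$. On this event, for every active $l$,
$$r(x_k^*)-(1+\tau)\zeta\le U_k(x_k^*)\le U_k(x_k)\le r(x_k)+(1+\tau)\zeta+2\beta(l)\sigma(x_k;\mathcal C_{k-1}^l).$$
So if $z_k\ge2\beta(l)2^{-l}$, then either $l$ is inactive in round $k$ or $k\in\mathcal C^l$. Level $l$ is inactive in fewer than $4^{l-1}$ rounds. Finally, $|\mathcal C^l|\le N(l)$ by Lemma 4.4, and $mD\,\iota(l)\ge1$. ∎

*Proof of Theorem 5.1.* Work on the event of Lemma 5.5. Since $\beta$ and $\iota$ are increasing, Lemma A.1 applies with $c=49mD\,\iota(l_\Delta)$. This proves (i).

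For (ii), let $\beta=\beta(l_K)$ and $c=49mD\,\iota(l_K)$. Given $y\in(0,1]$, let $l$ be the smallest positive integer with $2\beta2^{-l}\le y$, so that $2^l\le4\beta/y$. At most $c4^l$ rounds $k\le K$ have $z_k\ge y$. This follows from Lemma 5.5 if $l\le l_K$, and from $K\le4^l$ otherwise. Since $z_k\le1$,
$$\sum_{k\le K}z_k\le\int_0^1\min\Big\{K,\frac{16c\beta^2}{y^2}\Big\}\,dy\le8\beta\sqrt{cK}.$$
Adding $2(1+\tau)\zeta K$ proves (ii). ∎

*Proof of Corollary 5.2.* In each case we verify (2) and apply (3).

(a) We have $2(1+\sqrt{2d})\zeta\le\frac25(1+\sqrt2)\Delta<0.97\Delta$, so $\gamma=0.03$ is admissible.

(b) Here $m\le181\kappa_0^2\le d$. From $m!\ge2(m/e)^m$ we get $2D\le(2ed/m)^m$, and hence $\tau\le\sqrt{2ed/m}$. Thus
$$2(1+\tau)\zeta\le2(1+\sqrt{2e})\,\kappa_0\Delta/\sqrt m\le\Delta/2,$$
and $\gamma=1/2$ is admissible. Moreover $D\le(d/\kappa_0^2)^{181\kappa_0^2}$. The remaining factor $m^2d\le d^3$ in (3) is absorbed because $\log d\le2\kappa_0^2\log(d/\kappa_0^2)$.

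(c) Since $D\le(m+1)^{d-1}$, we have $\tau\to1$ as $m\to\infty$. Therefore $2(1+\tau)\zeta\to4\zeta<\Delta$. ∎

## Appendix D. Proofs for Section 6

All hard instances have independent $\mathcal N(0,1)$ noise. We use two standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). The first is Pinsker's inequality, $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P,Q)/2}$. The second is the chain rule: up to a bounded stopping time, the divergence between two transcript laws is the expected sum, under the first law, of the divergences between the reward laws of the arms played.

### D.1 Proof of Theorem 6.1

By Bertrand's postulate there is a prime $q\in(\sqrt d/2,\sqrt d]$. Let $t=\lfloor\kappa/2\rfloor$, so that $1\le t<q$ and $q\ge3$. Identify $q^2$ of the coordinates with $\mathbb F_q^2$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $t$, let $x_f$ be $q^{-1/2}$ times the indicator vector of the graph of $f$.

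This gives $n=q^{t+1}\ge\max\{9,(d/4)^{\kappa/4}\}$ unit vectors, which form the decision set. Distinct polynomials agree in at most $t$ points, so
$$0\le x_f^\top x_g\le t/q\le\zeta/\Delta\qquad(f\ne g).$$
In instance $f$, let $\theta^*=\Delta x_f$ and $r(x_g)=\Delta\mathbf 1\{g=f\}$. The gap is $\Delta$ and the misspecification is at most $\zeta$.

Let $K=\lfloor n/(4\Delta^2)\rfloor\ge n/(8\Delta^2)$, and let $T_f$ count the plays of $x_f$ in $K$ rounds. Let $P_0$ be the transcript law when all means are zero, and choose $f$ with $\mathbb E_0T_f\le K/n$. Then $P_0(T_f>K/2)\le2/n\le1/4$, and
$$\mathrm{KL}(P_0,P_f)=\tfrac12\Delta^2\,\mathbb E_0T_f\le\tfrac18 .$$
Pinsker's inequality gives $P_f(T_f>K/2)\le1/2$. With probability at least $1/2$, the regret in instance $f$ is therefore at least $\Delta K/2\ge n/(16\Delta)$. ∎

### D.2 Proof of Theorem 6.2

It suffices to take $d=3$. Round $k$ offers the two arms $x_k^b=(1,b,1/k)/\sqrt3$, $b\in\{\pm1\}$. The last coordinate makes all arms distinct. For $\omega\in\{\pm1\}$ and bits $Z_1,Z_2,\dots$, define
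$$\theta^*=\sqrt3\,\Big(\frac12,\frac{\omega\Delta}4,0\Big),\qquad r(x_k^b)=\frac12+\frac{b\,\omega\Delta Z_k}2 .$$
Then $\|\theta^*\|\le1$, the means lie in $[0,1]$, and $|\eta(x_k^b)|=\Delta|Z_k/2-1/4|=\Delta/4$. If $Z_k=0$, the two arms tie. If $Z_k=1$, the arm with sign $-\omega$ has gap $\Delta$.

Draw the $Z_k$ independently with mean $p=1/(2\Delta\sqrt K)\le1/2$. Let $P_\omega$ be the law of the $K$-round transcript averaged over $Z$, and let $P_0$ be the law when all means equal $1/2$. Under $P_\omega$, given the past and the chosen sign $b$, the reward has law
$$(1-p)\,\mathcal N(\tfrac12,1)+p\,\mathcal N(\tfrac12+\tfrac{b\omega\Delta}2,1).$$
Its $\chi^2$-divergence from $\mathcal N(\frac12,1)$ is $p^2(e^{\Delta^2/4}-1)\le p^2\Delta^2/2$. Since $\mathrm{KL}\le\chi^2$, the chain rule gives $\mathrm{KL}(P_\omega,P_0)\le1/8$.

Let $n=\lceil K/2\rceil$. For some $\omega$, the sign $-\omega$ is played at least $n$ times with $P_0$-probability at least $1/2$. By Pinsker's inequality, this event has $P_\omega$-probability at least $1/4$.

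Each $Z_k$ is independent of the past and of the arm chosen in round $k$. So the bits at the first $n$ plays of $-\omega$, padded with fresh bits if there are fewer such plays, are independent Bernoulli($p$) variables. We have $np\ge\sqrt K/(4\Delta)\ge32$. By Chebyshev's inequality, their sum is below $np/2$ with probability at most $4/(np)\le1/8$.

Hence $\mathrm{Regret}(K)\ge\Delta np/2\ge\sqrt K/8$ with probability at least $1/8$. By averaging, the same holds for some fixed sequence $Z$. ∎

### D.3 Proof of Theorem 6.4

Call a sequence $(y_j,u_j)_{j\in[n]}$ of pairs of vectors in the unit ball of $\mathbb R^d$ a *chain* if
$$b_j:=y_j^\top u_j\ge3\Delta'\qquad\text{and}\qquad|y_i^\top u_j|\le b_j/\tau\quad(i<j).$$
The $y_j$ are distinct because $\tau>1$. Let $E\ge1$ be the supremum of the lengths of chains.

**Regret in terms of $E$.** Fix $l\le l_\Delta$. Repeat Step 1 of Appendix B.2 for $\mathcal C^l$, now with $M=\lceil\tau^24^l\rceil\le2\tau^24^l$ buckets. Within a bucket, $w_{ij}\le2^{-l}/\tau$, so
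$$|y_i^\top u_j|\le s_j+2^{-l}/\tau\le b_j/\tau .$$
Also $b_j\ge2^{-l}\ge3\Delta'$. Every bucket is thus a chain, and $|\mathcal C^l|+4^{l-1}\le\frac94\tau^2E\,4^l$. Lemmas 5.5 and A.1 give
$$\Delta\cdot\mathrm{Regret}(K)\le72\,\tau^2\beta(l_\Delta)^2E/\gamma^2 .$$
It remains to prove that $E\le2\Delta'\,\mathfrak R(d+1,\Delta',2\Delta'/\tau)$.

**A chain is a hard instance.** Take a chain of length $n$, and an algorithm that achieves a bound $C$ in the definition of $\mathfrak R(d+1,\Delta',2\Delta'/\tau)$. Let $Q=\lfloor C/\Delta'\rfloor$. Phase $i$ lasts $2Q+1$ rounds and offers the *safe* arm $(0,1)\in\mathbb R^{d+1}$ and the *risky* arm $(y_i,0)$. The safe arm always has mean $\Delta'$.

- Instance $0$ runs phases $1,\dots,n$. All risky arms have mean $0$, and $\theta^*=(0,\Delta')$.
- Instance $j\in[n]$ runs phases $1,\dots,j$. The arm $(y_j,0)$ has mean $2\Delta'$, the earlier risky arms have mean $0$, and $\theta^*=(2\Delta'u_j/b_j,\Delta')$.

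Each instance then repeats its last decision set forever, and $\mathcal X$ is the set of arms it offers. All instances have $\|\theta^*\|\le1$, gap $\Delta'$ and misspecification at most $2\Delta'/\tau$.

Let $A_j$ be the event that at most $Q$ risky plays occur in phases $1,\dots,j$. The regret guarantee gives $P_0(A_j)\ge0.9$. On $A_j$, the safe arm is played at least $Q+1$ times in phase $j$, which costs more than $C$ in instance $j$. Thus $P_j(A_j)\le0.1$.

Let $T_j$ count the plays of $(y_j,0)$ among the first $Q$ risky plays. Since $\sum_jT_j\le Q$, some $j$ has $\mathbb E_0T_j\le Q/n$. Stop the transcript at the end of phase $j$, or earlier if a $(Q+1)$-th risky play is chosen, in which case its reward is not revealed. The stopped transcript determines $A_j$. Up to this time, instances $0$ and $j$ differ only in the mean of $(y_j,0)$. Pinsker's inequality and the chain rule give
$$2(0.8)^2\le\tfrac12(2\Delta')^2\,\mathbb E_0T_j\le2\Delta'C/n .$$
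Hence $n\le2\Delta'C$, as required. ∎
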